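# A RANDOMIZED SEMI-SMOOTH NEWTON METHOD WITH RATE $\exp(-c_0k^2)$ FOR THE REGULARIZED MINIMAL INVASION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau-Yosida regularization of an elliptic control problem with $m$ control parameters and an optimized pointwise bound on the state. The semi-smooth Newton method for this problem is known to converge locally superlinearly. We predict its active sets from at most $m+1$ randomly chosen, almost active points and add a safeguard. The resulting method converges superlinearly from every starting point. Almost surely its error after $k$ iterations is $O(\exp(-c_0k^2/m))$, where $c_0>0$ is an absolute constant. Neither strict complementarity nor regularity of the active sets is assumed. In our bound on the expected work, the penalty parameter enters only through an additive polylogarithmic term. A one-dimensional example with smooth obstacles shows that, in a query model containing the method, the power $k^2$ cannot be improved. It also shows that the usual semi-smooth Newton method can be as slow as $\exp(-Ck\log k)$.

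**Mathematics Subject Classification.** 49M15, 49J52, 65K15, 68W20.

**Keywords and phrases.** State constraints, semi-smooth Newton method, rate of convergence, volume sampling.

## 1. Introduction

Our subject is the minimal invasion problem of Clason, Ito and Kunisch [5],

$$
\begin{cases}
\displaystyle\min_{c\in\mathbb R,\ u\in\mathbb R^m}\ \frac{c^2}{2}+\frac\alpha2|u|^2\\[1mm]
\text{s.t.}\quad Ay=f+Bu\ \text{ in }\Omega,\qquad -\beta_2c+\psi_2\le y\le\beta_1c+\psi_1\ \text{ in }\omega_0 .
\end{cases}
\tag{P}
$$

The sets $\omega_0,\dots,\omega_m$, $m\ge1$, are subdomains of a bounded domain $\Omega\subset\mathbb R^n$, and $Bu=\sum_{i=1}^m u_i\chi_{\omega_i}$. The second order operator $A$ is uniformly elliptic and in divergence form, has bounded coefficients, and may contain lower order terms. We assume that it is an isomorphism from $H^1_0(\Omega)$ onto $H^{-1}(\Omega)$. The other data satisfy $f\in H^{-1}(\Omega)$, $\psi_1,\psi_2\in L^\infty(\omega_0)$, $\alpha>0$, $\beta_1,\beta_2\ge0$ and $\beta_1+\beta_2>0$. This includes the setting of [5]. There $y$ models the contamination of groundwater, which is to be kept low in a town $\omega_0$ by means of wells $\omega_1,\dots,\omega_m$.

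With $y=y(u)=A^{-1}(f+Bu)$ and $t_+=\max(0,t)$, the Moreau-Yosida regularization with parameter $\gamma>0$ reads

$$
\min_{c,u}\ \frac{c^2}2+\frac\alpha2|u|^2+\frac\gamma2\|(y-\beta_1c-\psi_1)_+\|^2_{L^2(\omega_0)}+\frac\gamma2\|(\psi_2-\beta_2c-y)_+\|^2_{L^2(\omega_0)} .
\tag{P$_\gamma$}
$$

By ([5], Thm. 4.2), the semi-smooth Newton method for (P$_\gamma$) converges superlinearly if it is started close enough to the solution. Neither the neighborhood nor the speed is quantified.

We give a randomized, safeguarded variant that converges superlinearly from any starting point and has an explicit rate, with no further hypotheses. Almost surely, its error after $k$ iterations is $O(\exp(-c_0k^2/m))$ with an absolute constant $c_0>0$. The expected number of Newton systems and residual evaluations needed to reduce the residual by a factor $\varepsilon$ is

$$
O\Big(m^3\log^2(2m\kappa)+\sqrt{m\log(1/\varepsilon)}\Big).
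\tag{1.1}
$$

Here $\kappa$ is an explicit affine function of $\gamma$ that does not depend on $f,\psi_1,\psi_2$, and the implied constant is absolute.

We complement this by lower bounds in a query model, for an example with $n=m=1$ and smooth obstacles. In this model no method can guarantee a better power than $k^2$. Methods that use only values, gradients and active sets, such as that of [5], cannot guarantee more than $\exp(-Ck\log k)$. All results concern (P$_\gamma$) for finite $\gamma$. The constants have not been optimized, and we report no numerical experiments.

The improvement comes from the choice of the active sets. The error of a Newton step is an integral over the misclassified constraints, and it may be dominated by a set of very small measure. A small random sample of almost active constraints is likely to miss that set. Interpolation at the sample then gives a much better prediction of the active set than the current iterate does.

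The identification of active set strategies with semi-smooth Newton methods is due to [10]. Orders of convergence larger than one are obtained in [17] under a bound on the measure of the almost active set, which can fail even for smooth data. For related problems, [18] proves global convergence with an eventually superlinear phase, and [1] also proves global sublinear and linear rates. Cutting plane methods [3], and interior point methods for linear programs [13], have iteration bounds proportional to $\log(1/\varepsilon)$. We know of no earlier bound proportional to $\sqrt{\log(1/\varepsilon)}$ for (P$_\gamma$) with general data.

Several of our tools are borrowed. Almost active sets defined through the residual appear in [8]. Pruning and sampling of finitely many constraints in fixed dimension go back to [4,15], and fitting a small sample in order to avoid outliers is the idea of [9]. Our sampling law is a form of volume sampling [6,7], and the moment computation in Proposition 3.1 is of the kind used there.

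Section 2 reduces (P$_\gamma$) to an equation in $\mathbb R^{m+1}$. The prediction of the active sets is analyzed in Section 3. Section 4 contains the algorithm and the main result, Theorem 4.3. The lower bounds are proved in Section 5.

## 2. Regularization and optimality system

We first eliminate the state and estimate the error of a Newton step with an arbitrary active set.

Put $d=m+1$ and $z=(\sqrt\alpha\,u,c)\in\mathbb R^d$. To the indices $\xi=(x,1)$ and $\xi=(x,2)$, with $x\in\omega_0$, we assign the violations

$$
y(u)(x)-\beta_1c-\psi_1(x)\qquad\text{and}\qquad \psi_2(x)-\beta_2c-y(u)(x).
$$

Both are affine functions $\tilde a(\xi)\cdot z-\tilde b(\xi)$, whose coefficients are known after $m+1$ solves with $A$. Indices with $\tilde a(\xi)=0$ only add a constant to the objective. On the set $X$ of the other indices we define

$$
a=\tilde a/|\tilde a|,\qquad b=\tilde b/|\tilde a|,\qquad g(z,\xi)=a(\xi)\cdot z-b(\xi),\qquad \mathrm d\nu=\gamma|\tilde a|^2\,\mathrm dx .
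$$

Then $|a|=1$ and $b\in L^2(\nu)$. Up to a constant, the objective of (P$_\gamma$) and its gradient are

$$
J(z)=\frac12|z|^2+\frac12\int_X g(z,\cdot)_+^2\,\mathrm d\nu,\qquad F(z)=z+\int_X g(z,\cdot)_+\,a\,\mathrm d\nu .
$$

The function $J$ is strongly convex with modulus one, and $F$ is Lipschitz continuous with constant

$$
\kappa=1+\nu(X)=1+\gamma\Big(\frac2\alpha\sum_{i=1}^m\|A^{-1}\chi_{\omega_i}\|^2_{L^2(\omega_0)}+(\beta_1^2+\beta_2^2)|\omega_0|\Big).
$$

Hence $J$ has a unique minimizer $z_\gamma$, the optimality system reduces to $F(z_\gamma)=0$, and

$$
|z-z_\gamma|\le|F(z)|\le\kappa|z-z_\gamma| .
\tag{2.1}
$$

We call $|F(z)|$ the residual of $z$. We write $g_\gamma=g(z_\gamma,\cdot)$, and $S_t=\{|g_\gamma|\le t\}$ for $t\ge0$.

The active set at $z$ is $E(z)=\{g(z,\cdot)>0\}$. For any measurable $E\subset X$ let

$$
K_E=\int_E aa^T\,\mathrm d\nu,\qquad N(E)=(I+K_E)^{-1}\int_E b\,a\,\mathrm d\nu .
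$$

We refer to the computation of $N(E)$ as one *Newton system*. Up to scaling, its matrix is that of ([5], Eq. (4.6)). Once the state equation holds, which is the case after one step, the iteration of [5] is

$$
z\mapsto z-(I+K_{E(z)})^{-1}F(z)=N(E(z)).
$$

**Proposition 2.1.** *For every measurable $E\subset X$,*

$$
|F(N(E))|\le\kappa\int_{E\triangle E(z_\gamma)}|g_\gamma|\,\mathrm d\nu .
\tag{2.2}
$$

*For every $z\in\mathbb R^d$, with $r=|F(z)|$,*

$$
|g_\gamma|\le|a\cdot(z-z_\gamma)|\quad\text{on }E(z)\triangle E(z_\gamma),
\tag{2.3}
$$

$$
|F(N(E(z)))|\le\kappa\,\nu(S_r\setminus S_0)\,r .
\tag{2.4}
$$

*Proof.* From $F(z_\gamma)=0$ we obtain

$$
(I+K_E)(N(E)-z_\gamma)=-z_\gamma-\int_Eg_\gamma a\,\mathrm d\nu=\int_{E\triangle E(z_\gamma)}|g_\gamma|\,a\,\mathrm d\nu .
$$

Since $\|(I+K_E)^{-1}\|\le1$, (2.2) follows from (2.1). On $E(z)\triangle E(z_\gamma)$, zero lies between $g(z,\cdot)$ and $g_\gamma$, which gives (2.3). This set is therefore contained in $S_r$, and (2.2) yields (2.4). □

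For the rest of the paper we fix

$$
\rho=\frac1{16\,d\kappa^2}.
$$

Our safeguard is a classical method, run until it has reduced the residual by this factor.

**Proposition 2.2.** *From any $z$, a point $G(z)$ with $|F(G(z))|\le\rho|F(z)|$ can be computed with at most $C\min(d^2,\sqrt\kappa)\log(d\kappa)$ evaluations of $F$, where $C$ is an absolute constant.*

*Proof.* Let $r=|F(z)|>0$. The closed ball of radius $r$ about $z$ contains $z_\gamma$, and $0\le J-J(z_\gamma)\le2\kappa r^2$ on it. Within $l$ steps, the ellipsoid method on this ball visits a point with $J-J(z_\gamma)\le4\kappa r^2e^{-l/(2d^2)}$ ([3], Thm. 2.4). The $l$-th iterate of the accelerated gradient method started at $z$ satisfies $J-J(z_\gamma)\le\kappa r^2e^{-(l-1)/\sqrt\kappa}$ ([3], Thm. 3.18). We run the method with the better bound and stop at the first point whose residual is at most $\rho r$. The claim follows from $|F|^2\le2\kappa(J-J(z_\gamma))$. □

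## 3. Prediction of the active sets

This section defines a randomized Newton step $R_\eta(z)$, depending on a parameter $\eta>0$, and estimates its residual.

We set $R_\eta(z_\gamma)=z_\gamma$, and assume from now on that $r=|F(z)|>0$. The almost active set is

$$
U=\{\xi\in X:|g(z,\xi)|\le2r\}.
$$

By (2.1) we have $|g(z,\cdot)-g_\gamma|\le r$. Therefore

$$
S_r\subset U\subset S_{3r},\qquad E(z)\setminus U=E(z_\gamma)\setminus U,
\tag{3.1}
$$

and only the constraints in $U$ have to be classified.

For a tuple $\boldsymbol\xi=(\xi_1,\dots,\xi_j)$, let $V(\boldsymbol\xi)$ be the Gram determinant of $a(\xi_1),\dots,a(\xi_j)$. Let $Q(\boldsymbol\xi)$ be the orthogonal projection onto the orthogonal complement of these vectors. For the empty tuple, $V=1$ and $Q=I$. By the Cauchy-Binet formula, $\frac1{j!}\int_{E^j}V\,\mathrm d\nu^j$ is the sum of the principal minors of order $j$ of $K_E$. Thus

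$$
Z(E):=\sum_{j=0}^d\frac{\eta^{-j}}{j!}\int_{E^j}V\,\mathrm d\nu^j=\det(I+K_E/\eta).
\tag{3.2}
$$

A *draw* is a random tuple of random length $j\in\{0,\dots,d\}$, whose law has density $\eta^{-j}V/(j!\,Z(U))$ with respect to $\nu^j$ on $U^j$. This is the determinantal point process on $U$ with kernel $a(\xi)^T(\eta I+K_U)^{-1}a(\xi')$. It can be simulated exactly by diagonalizing $K_U$ and then choosing at most $d$ points successively from explicit densities [12].

Almost surely the vectors $a(\xi_i)$ are linearly independent. Let $\boldsymbol\xi_{-i}$ be the tuple without its $i$-th entry. The dual basis in the span of the $a(\xi_i)$ is

$$
p_i=\frac{Q(\boldsymbol\xi_{-i})a(\xi_i)}{|Q(\boldsymbol\xi_{-i})a(\xi_i)|^2},\qquad i=1,\dots,j .
$$

With the seminorm $|v|_U=(v^TK_Uv)^{1/2}$, we call a draw *stable* if

$$
\frac1\eta\operatorname{tr}\big(Q(\boldsymbol\xi)K_U\big)+\frac1\kappa\sum_{i=1}^j|p_i|_U^2\le4d .
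\tag{3.3}
$$

This condition involves only known quantities.

**Proposition 3.1.** *A draw is stable with probability at least $1/2$.*

*Proof.* We have $V(\boldsymbol\xi,\xi')=V(\boldsymbol\xi)|Q(\boldsymbol\xi)a(\xi')|^2$, and $V$ is symmetric. Shifting the summation index $j$ by one therefore gives, for every measurable $H\ge0$,

$$
\mathbb E\sum_{i=1}^jH(\boldsymbol\xi_{-i},\xi_i)=\frac1\eta\,\mathbb E\int_U|Q(\boldsymbol\xi)a(\xi')|^2H(\boldsymbol\xi,\xi')\,\mathrm d\nu(\xi').
$$

The choice $H=1$ yields $\mathbb E\operatorname{tr}(QK_U)=\eta\,\mathbb Ej\le\eta d$.

Next take $H=|Qa|_U^2/|Qa|^4$, with $H=0$ where $Qa=0$. The matrix $QK_UQ$ is positive semi-definite, so

$$
|Qv|_U^2\le\operatorname{tr}(QK_U)\,|Qv|^2\qquad\text{for all }v\in\mathbb R^d .
\tag{3.4}
$$

It follows that

$$
\mathbb E\sum_{i=1}^j|p_i|_U^2\le\frac{\nu(U)}\eta\,\mathbb E\operatorname{tr}(QK_U)\le\kappa d .
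$$

The left side of (3.3) thus has expectation at most $2d$, and Markov's inequality applies. □

To compute $R_\eta(z)$, we make independent draws until one is stable. With this draw we set

$$
\hat z=z-\sum_{i=1}^jg(z,\xi_i)\,p_i,\qquad \hat E=\big(E(z)\setminus U\big)\cup\big(E(\hat z)\cap U\big),\qquad R_\eta(z)=N(\hat E).
$$

Thus $\hat z$ is the point nearest to $z$ at which all sampled constraints hold with equality. It serves only to classify the constraints in $U$.

The analysis uses the functions

$$
\Psi_\eta(t)=\log\det(I+K_{S_t}/\eta),\qquad \Delta(\eta)=\log\det(I+K_X/\eta).
$$

The function $\Psi_\eta$ is nondecreasing and right-continuous on $[0,\infty)$, and

$$
0\le\Psi_\eta\le\Delta(\eta)\le d\log(1+\kappa/\eta).
\tag{3.5}
$$

**Proposition 3.2.** *Let $0\le t\le r$. With probability at least $1-2(\Psi_\eta(3r)-\Psi_\eta(t))$,*

$$
|F(R_\eta(z))|\le\frac1{8\rho}\big(\sqrt\eta\,r+t\big).
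\tag{3.6}
$$

*Proof.* By (3.1) and (3.2), a single draw contains a point outside $S_t$ with probability

$$
1-\frac{Z(S_t)}{Z(U)}\le\log\frac{Z(U)}{Z(S_t)}\le\Psi_\eta(3r)-\Psi_\eta(t).
$$

By Proposition 3.1, conditioning on stability at most doubles this probability. It remains to prove (3.6) for a stable draw that lies in $S_t$.

We have $g(z,\xi_i)=a(\xi_i)\cdot(z-z_\gamma)+g_\gamma(\xi_i)$ and $\sum_ip_ia(\xi_i)^T=I-Q$. Hence

$$
\hat z-z_\gamma=Q(z-z_\gamma)-\sum_{i=1}^jg_\gamma(\xi_i)\,p_i .
$$

From (3.3), (3.4) and the Cauchy-Schwarz inequality,

$$
|\hat z-z_\gamma|_U\le\sqrt{4d\eta}\;r+t\sqrt d\,\sqrt{4d\kappa}\le2d\sqrt\kappa\,(\sqrt\eta\,r+t).
$$

By (3.1), $\hat E\triangle E(z_\gamma)=U\cap(E(\hat z)\triangle E(z_\gamma))$. We apply (2.2), and then (2.3) at $\hat z$, to obtain

$$
|F(N(\hat E))|\le\kappa\int_U|a\cdot(\hat z-z_\gamma)|\,\mathrm d\nu\le\kappa^{3/2}|\hat z-z_\gamma|_U\le2d\kappa^2(\sqrt\eta\,r+t).
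$$

Since $2d\kappa^2=1/(8\rho)$, this is (3.6). □

## 4. Semi-smooth Newton method

We now combine these steps into an algorithm and prove its rate of convergence.

Since $\beta_1+\beta_2>0$, we have $K_X\ne0$, and $\Delta$ is a decreasing bijection of $(0,\infty)$. For real $s>0$ we may therefore define $\eta_s$ by

$$
\Delta(\eta_s)=s/64 .
$$

These numbers decrease with $s$ and are determined by the eigenvalues of $K_X$.

---

**Algorithm 1** Semi-smooth Newton method with sampled active sets

1. Choose any $z_0\in\mathbb R^d$.
2. **for** $k=1,2,\dots$ **do**
3. &emsp; Let $\tilde z_k$ be whichever of $z_{k-1}$ and $R_{\eta_k}(z_{k-1})$ has the smaller residual.
4. &emsp; Let $z_k$ be whichever of $R_{\rho^4}(\tilde z_k)$ and $N(E(\tilde z_k))$ has the smaller residual.
5. &emsp; **if** $|F(z_k)|>\rho|F(\tilde z_k)|$ **then** replace $z_k$ by $G(\tilde z_k)$.
6. **end for**

---

Every draw uses fresh randomness. Apart from the safeguard in line 5, an iteration consists of three Newton systems, three evaluations of $F$ and, on average, at most four draws. The residuals $r_k=|F(z_k)|$ and $\tilde r_k=|F(\tilde z_k)|$ always satisfy

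$$
r_k\le\rho\,\tilde r_k\le\rho\,r_{k-1}.
\tag{4.1}
$$

The sampled step in line 4 ensures that the safeguard is rarely needed.

**Proposition 4.1.** *The expected number of calls of $G$ during the whole infinite run is at most $6\Delta(\rho^4)\le30\,d\log(1/\rho)$.*

*Proof.* Write $\Psi=\Psi_{\rho^4}$, and condition on the history up to the computation of $\tilde z_k$. If $\tilde r_k=0$, there is no call. Otherwise apply Proposition 3.2 with $\eta=\rho^4$ and $t=\rho^2\tilde r_k$. The right side of (3.6) equals $\rho\tilde r_k/4$. So the conditional probability of a call in iteration $k$ is at most

$$
2\big(\Psi(3\tilde r_k)-\Psi(\rho^2\tilde r_k)\big)\le2\big(\Psi(3\tilde r_k)-\Psi(3\tilde r_{k+3})\big).
$$

Here we used $3\tilde r_{k+3}\le3\rho^3\tilde r_k\le\rho^2\tilde r_k$, which holds along every run by (4.1). The sum of the right sides over $k$ telescopes and is at most $6\Delta(\rho^4)$. Taking expectations proves the first bound. The second follows from (3.5) and $1+\kappa\rho^{-4}\le\rho^{-5}$. □

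The rate is produced by line 3.

**Proposition 4.2.** *For each $k\ge1$, with probability at least $1-e^{-k/16}$,*

$$
r_k\le\min(1,\eta_{k/2})^{k/32}\,r_0 .
$$

*Proof.* Call iteration $i$ *fast* if $r_i\le\sqrt{\eta_i}\,r_{i-1}$, and *pruning* if

$$
\Psi_{\eta_i}(3r_{i-1})-\Psi_{\eta_i}(3r_i)>\tfrac14 .
\tag{4.2}
$$

We first show that, given the earlier iterations, iteration $i$ is fast or pruning with probability at least $1/2$. This is clear if $r:=r_{i-1}=0$. Otherwise let $t\ge0$ be the smallest number with

$$
\Psi_{\eta_i}(t)\ge\Psi_{\eta_i}(3r)-\tfrac14 .
$$

It exists by right-continuity, and the iteration is pruning whenever $3r_i<t$. If $t>r$, this inequality follows from (4.1). If $t\le r$, then Proposition 3.2 and (4.1) show that, with probability at least $1/2$,

$$
r_i\le\rho\,\tilde r_i\le\tfrac18(\sqrt{\eta_i}\,r+t).
$$

On this event the iteration is fast if $t\le\sqrt{\eta_i}\,r$. In the opposite case $r_i<t/4$, so it is pruning.

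Next we count the pruning iterations. For $t'\le t$, the difference $\Psi_\eta(t)-\Psi_\eta(t')$ is nonincreasing in $\eta$, because its derivative with respect to $\eta$ is

$$
\operatorname{tr}(\eta I+K_{S_t})^{-1}-\operatorname{tr}(\eta I+K_{S_{t'}})^{-1}\le0 .
$$

For $i\le k$, inequality (4.2) therefore remains true with $\eta_k$ in place of $\eta_i$. The differences $\Psi_{\eta_k}(3r_{i-1})-\Psi_{\eta_k}(3r_i)$ are nonnegative and sum to at most $\Delta(\eta_k)=k/64$. Hence at most $k/16$ of the first $k$ iterations are pruning.

Finally consider the $l=\lceil k/2\rceil$ iterations with $k/2<i\le k$. The number of those that are fast or pruning stochastically dominates a binomial variable with parameters $l$ and $1/2$. By Hoeffding's inequality, it is at least $l/4\ge k/8$ with probability at least $1-e^{-l/8}\ge1-e^{-k/16}$. In that case at least $k/16$ of these iterations are fast. Each of them multiplies the residual by at most $\sqrt{\eta_{k/2}}$, and no iteration increases it. □

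We can now state the main result.

**Theorem 4.3.** *Under the assumptions of Section 1, let $\gamma>0$ and $z_0\in\mathbb R^d$ be arbitrary, where $d=m+1$. Algorithm 1 has the following properties.*

(i) *Whatever stable draws occur, $z_k\to z_\gamma$ q-superlinearly, and $G$ is called only finitely often.*

(ii) *For each $k\ge256\,d\log(2\kappa)$, with probability at least $1-e^{-k/16}$,*

$$
|z_k-z_\gamma|\le|F(z_k)|\le\exp\Big(-\frac{k^2}{2^{13}\,d}\Big)|F(z_0)| .
\tag{4.3}
$$

*Almost surely, (4.3) holds for all sufficiently large $k$.*

(iii) *Let $0<\varepsilon<1$. The expected total number of Newton systems, draws and evaluations of $F$ until $|F(z_k)|\le\varepsilon|F(z_0)|$ is at most*

$$
C\Big(d^3\log^2(d\kappa)+\sqrt{d\log(1/\varepsilon)}\Big),
$$

*where $C$ is an absolute constant.*

*Proof.* (i) By (4.1) we have $r_k\to0$, and hence $\nu(S_{r_{k-1}}\setminus S_0)\to0$. By (2.4), the point chosen in line 4 has residual at most $\kappa\,\nu(S_{r_{k-1}}\setminus S_0)\,\tilde r_k$. So the safeguard is not called for large $k$. Since line 5 can only lower the residual,

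$$
r_k\le\kappa\,\nu(S_{r_{k-1}}\setminus S_0)\,r_{k-1}\qquad\text{for all }k\ge1 .
\tag{4.4}
$$

Together with (2.1), this gives q-superlinear convergence.

(ii) By (3.5) we have $k/128\le d\log(1+\kappa/\eta_{k/2})$. For $k\ge256\,d\log(2\kappa)$ this implies

$$
\eta_{k/2}\le\frac{\kappa}{e^{k/(128d)}-1}\le2\kappa\,e^{-k/(128d)}\le e^{-k/(256d)} .
$$

Proposition 4.2 now gives (4.3). The almost sure statement follows from the Borel-Cantelli lemma.

(iii) Let $k_\varepsilon$ be the first index with $r_k\le\varepsilon r_0$, and set

$$
\bar k=\Big\lceil\max\Big(256\,d\log(2\kappa),\ \sqrt{2^{13}d\log(1/\varepsilon)}\Big)\Big\rceil .
$$

By (ii), $\mathbb P(k_\varepsilon>k)\le e^{-k/16}$ for $k\ge\bar k$, so $\mathbb Ek_\varepsilon\le\bar k+17$. Given the past, lines 3 and 4 use on average at most ten of the operations being counted. By Propositions 2.2 and 4.1, all calls of $G$ together use on average $O(d^3\log^2(d\kappa))$ evaluations of $F$. □

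**Remark 4.4.** The state and the adjoint state are Lipschitz functions of $z$. Under the regularity assumptions of [5], statement (i) therefore carries over to the quadruple $(u,c,y,p)$ in the norms of ([5], Thm. 4.2). So does (4.3), up to a constant factor depending on $\gamma$ and the data. If $\nu(S_t\setminus S_0)=O(t^s)$ for some $s>0$, then (4.4) gives q-order $1+s$, as (2.4) does for the unmodified method.

**Remark 4.5.** The proofs apply to any finite nonzero measure $\nu$. They thus cover discretizations with positive quadrature weights, with bounds that depend on the mesh only through $\kappa$. With $M$ nodes a draw costs $O(Md^2+d^3)$ operations. This is also the order of the cost of assembling and solving a Newton system.

The exponent in (4.3) deteriorates as $m$ grows. If the wells keep a positive distance from the town, there is also a rate that is independent of $m$. Let $\|B\|$ be the norm of $B:\mathbb R^m\to L^2(\Omega)$, which is at most $|\Omega|^{1/2}$ for disjoint wells. Put $\Gamma=2+\gamma(1+\|B\|^2/\alpha)$.

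**Proposition 4.6.** *Suppose that $\operatorname{dist}(\omega_0,\omega_i)\ge\delta>0$ for $i=1,\dots,m$. There are constants $C,c_1>0$, depending only on $A,\Omega,\delta,\beta_1,\beta_2$, with the following property. For each $k\ge C\log^{n+1}\Gamma$, with probability at least $1-e^{-k/16}$,*

$$
|z_k-z_\gamma|\le\exp\big(-c_1k^{1+1/(n+1)}\big)|F(z_0)| .
$$

*The expected total number of calls of $G$ is at most $C\log^{n+1}(d\Gamma)$.*

*Proof.* We estimate the singular values $s_l(T)$ of $T:u\mapsto A^{-1}Bu|_{\omega_0}\in L^2(\omega_0)$. Their rapid decay is known from the theory of low-rank approximation [2,14]; we include a short proof.

For an integer $p\ge1$, let $D_0=\omega_0$ and $D_i=\{x\in\Omega:\operatorname{dist}(x,\omega_0)<i\delta/p\}$ for $1\le i\le p$. Let $W_i\subset L^2(D_i)$ consist of the restrictions of the functions $y=A^{-1}Bu$, and let $T_i:W_i\to W_{i-1}$ be the restriction map.

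Choose a cutoff $0\le\zeta\le1$ that equals one on $D_{i-1}$, vanishes outside $D_i$, and satisfies $|\nabla\zeta|\le p/\delta$. Since $Bu=0$ on $D_i$, testing the equation with $\zeta^2y$ gives the Caccioppoli inequality

$$
\|\zeta y\|_{H_0^1(\Omega)}\le Cp\,\|y\|_{L^2(D_i)} .
$$

The $l$-th singular value of the embedding $H^1_0(\Omega)\hookrightarrow L^2(\Omega)$ is at most $Cl^{-1/n}$, by comparison with a cube containing $\Omega$. Hence $s_l(T_i)\le C_1p\,l^{-1/n}$.

Horn's inequality states that $\prod_{j\le l}s_j(T'T'')\le\prod_{j\le l}s_j(T')s_j(T'')$ ([11], Thm. 3.3.4). Together with $l!\ge(l/e)^l$ it yields

$$
s_l(T_1\cdots T_p)\le\big(eC_1p\,l^{-1/n}\big)^p .
$$

We take $p=\lfloor l^{1/n}/(e^2C_1)\rfloor$ when this is positive, and use $s_l(T)\le\|T\|$ otherwise. This gives $s_l(T)\le C\|B\|\exp(-l^{1/n}/(e^2C_1))$.

The leading $m\times m$ block of $K_X$ is $2\gamma\alpha^{-1}T^*T$, and $\|K_X\|\le C\Gamma$. By interlacing, the $l$-th largest eigenvalue of $K_X$ is at most $C\Gamma\exp(-2c_2l^{1/n})$ for some $c_2>0$. In particular $\kappa\le C\Gamma$.

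Now write $\Delta(\eta)$ as a sum over the eigenvalues, and put $Y=C\Gamma/\eta$. At most $c_2^{-n}\log^n(1+Y)$ indices satisfy $\exp(c_2l^{1/n})\le Y$, and each contributes at most $\log(1+Y)$. Every other index contributes at most $\exp(-c_2l^{1/n})$. Therefore

$$
\Delta(\eta)\le C\big(1+\log(1+\Gamma/\eta)\big)^{n+1}.
$$

Since $\Delta(\eta_{k/2})=k/128$, there is $c_3>0$ such that $\eta_{k/2}\le\exp(-c_3k^{1/(n+1)})$ for $k\ge C\log^{n+1}\Gamma$. Propositions 4.2 and 4.1 give the two claims. □

## 5. Optimality of the rate

The last section shows that the power $k^2$ in Theorem 4.3 is best possible in a query model, and that the unmodified method does not attain it.

We use the data

$$
\Omega=\omega_1=(-1,2),\quad\omega_0=(0,1),\quad Ay=-y''+2\chi_{\omega_0}y,\quad f=0,\quad\alpha=\tfrac14,\quad\beta_1=\beta_2=1,
$$

with $m=1$ and any fixed $\gamma\ge1$. The obstacles are $\psi_1=-h$ and $\psi_2\equiv-\max h$, where $h\in C^\infty([0,1])$ is nondecreasing. These data are admissible in [5].

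One checks that $A^{-1}\chi_{\omega_1}=\frac12(1-\operatorname{dist}(\cdot,\omega_0)^2)$. Thus $y=u/2$ on $\omega_0$, and $z=(u/2,c)$. In the variables $v=c-u/2$ and $v'=c+u/2$,

$$
J=\frac{v^2}4+\frac\gamma2\int_0^1(h-v)_+^2\,\mathrm dx+\frac{v'^2}4+\frac\gamma2(\psi_2-v')_+^2 .
$$

Hence the component $v(z_\gamma)$ is the unique zero of

$$
\varphi_h(v)=\frac v{2\gamma}-\int_0^1(h-v)_+\,\mathrm dx .
$$

Following the approach of [16], we specify a method by the information it receives. All data except $\psi_1$ are known. A *query* is a pair $(z,x)\in\mathbb R^2\times[0,1]$.

- The *restricted answer* consists of $J(z)$, $F(z)$ and the sign of the function $g(z,\cdot)$. In particular it determines the active set and the Newton matrix at $z$.
- The *full answer* also contains $\psi_1(x)$ and $\int_0^x\psi_1$. Since $\psi_1$ is monotone, this gives access to all its quantiles.

A *method* chooses its $k$-th query $(z_k,x_k)$ as a measurable function of the earlier answers and of an independent random input. Every approximation that it produces is counted among the points $z_k$.

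The iteration of [5] needs only restricted answers. So do its globalizations by backtracking or by Levenberg-Marquardt regularization, with each trial point counted as a query.

Algorithm 1 can be run with full answers. Indeed, $a$ is constant on each of the two copies of $\omega_0$, so $U$ is found from the signs of $g$ at shifted points. A draw has at most two points. On each copy, $\hat E$ is a union of at most two intervals, so $N(\hat E)$ requires a bounded number of integrals of $\psi_1$. An iteration without safeguard therefore uses a bounded number of queries. (The stability test does not involve $\psi_1$.) By Theorem 4.3, almost surely the latest iterate after $k$ queries has error at most $\exp(-c_0k^2)$ for all large $k$, with an absolute constant $c_0>0$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. For every method there is a nondecreasing $h\in C^\infty([0,1])$ such that, almost surely, for all sufficiently large $k$,*

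(i) $|z_k-z_\gamma|\ge\exp(-Ck^2)$ *if the method receives full answers;*

(ii) $|z_k-z_\gamma|\ge\exp(-Ck\log k)$ *if it receives restricted answers.*

*Proof.* We construct $h$ from a sequence of signs in such a way that a query reveals only a few of them.

*Parameters.* Let $\Theta=\{\pm\frac12,\pm\frac34,\pm1\}$. The five linear forms

$$
\sum_\theta w_\theta,\qquad\sum_\theta\theta w_\theta,\qquad\sum_\theta\theta^2w_\theta,\qquad\sum_{\theta>0}w_\theta,\qquad\sum_{\theta>0}\theta w_\theta
\tag{5.1}
$$

on $\mathbb R^\Theta$ are linearly independent, as one sees by considering first the three negative values of $\theta$. Fix $\epsilon\in(0,\frac17)$ so small that any five numbers of modulus at most $7\epsilon$ are the values of (5.1) at some $w$ with $\max|w_\theta|\le\frac1{24}$.

For $j\ge0$ put

$$
\text{(i)}\quad\mu_j=(1-\epsilon)\epsilon^j,\ \ \delta_j=\epsilon^{j+1};\qquad\qquad\text{(ii)}\quad\mu_j=\frac1{(j+1)(j+2)},\ \ \delta_j=0 .
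$$

In both cases $\sum_j\mu_j=1$ and $\delta_j\le2\epsilon\mu_j$. Define

$$
\tau_j=\sum_{i\ge j}\mu_i,\qquad\ell_0=1,\qquad\ell_{j+1}=\epsilon\mu_j\ell_j .
$$

*The initial function.* Fix a smooth nondecreasing transition from $0$ to $1$ whose derivatives all vanish at both ends. A *rise* is an affine copy of it.

We take $h_0-v_0$ to be odd about $x=\frac12$. On the interval $[\frac12(1+\tau_{i+1}),\frac12(1+\tau_i)]$, the function $h_0$ consists of six pieces of length $\mu_i/12$, alternately a rise and a plateau. It starts at height $v_0+\ell_{i+1}$, and the plateaus have heights $v_0+\theta\ell_i$ for $\theta=\frac12,\frac34,1$. These pieces and their mirror images form *layer $i$*, which has one plateau for each $\theta\in\Theta$.

This prescribes $h_0-v_0$. We set $v_0=2\gamma\int_0^1(h_0-v_0)_+\,\mathrm dx$, so that $\varphi_{h_0}(v_0)=0$. Let $Y_0=[0,1]$.

*The inductive step.* Let $\sigma_1,\sigma_2,\dots\in\{\pm1\}$. Suppose that $h_j$, $v_j$ and a closed interval $Y_j$ of length $\tau_j$ have been constructed from $\sigma_1,\dots,\sigma_j$, with two properties:

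- $\varphi_{h_j}(v_j)=0$;
- on $Y_j$, the function $h_j-v_j$ is a horizontal translate of the part of $h_0-v_0$ formed by the layers $i\ge j$.

In particular $h_j(Y_j)=I_j:=[v_j-\ell_j,v_j+\ell_j]$.

Write $\sigma=\sigma_{j+1}$ and put $v_{j+1}=v_j+2\sigma\ell_{j+1}$. Add $2\sigma\ell_{j+1}$ to $h_j$ on the interval occupied by the layers $i>j$. Rescale the two adjoining rises vertically so that continuity is kept. Since $3\ell_{j+1}<\ell_j/2$, the resulting function $\tilde h$ is nondecreasing and maps $Y_j$ onto $I_j$. Moreover $|\tilde h-h_j|\le2\ell_{j+1}$.

Consequently, the integrals of $h_j-v_j$ and $(h_j-v_j)^2$ over $Y_j$ have changed by at most $2\ell_{j+1}$ and $4\ell_j\ell_{j+1}$, respectively. As $\varphi_{h_j}$ is Lipschitz with constant $\frac32$, we also have $|\varphi_{\tilde h}(v_{j+1})|\le5\ell_{j+1}$.

We repair these defects by changing the lengths of the six plateaus of layer $j$ by $\mu_jw_\theta$ and translating the pieces between them. The forms (5.1) are prescribed as follows:

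$$
\sum_\theta w_\theta=0,\qquad\mu_j\ell_j^s\sum_\theta\theta^sw_\theta=\int_{Y_j}\big[(h_j-v_j)^s-(\tilde h-v_j)^s\big]\,\mathrm dx\quad(s=1,2),
$$

$$
\mu_j\sum_{\theta>0}w_\theta=\sigma\delta_j,\qquad\mu_j\ell_j\sum_{\theta>0}\theta w_\theta=\varphi_{\tilde h}(v_{j+1})+2\ell_{j+1}\delta_j .
$$

Since $\ell_{j+1}=\epsilon\mu_j\ell_j$, all five prescribed values have modulus at most $7\epsilon$. So there is a solution with $|w_\theta|\le\frac1{24}$, and every plateau keeps a positive length. Call the new function $h_{j+1}$, and let $Y_{j+1}$ be the interval occupied by its layers $i>j$.

By the first three conditions, $h_{j+1}=h_j$ outside $Y_j$, and $\int_{Y_j}h_{j+1}^s=\int_{Y_j}h_j^s$ for $s=1,2$. By the last two,

$$
\varphi_{h_{j+1}}(v_{j+1})=\varphi_{\tilde h}(v_{j+1})-\mu_j\sum_{\theta>0}(\theta\ell_j-2\sigma\ell_{j+1})w_\theta=0 .
$$

This completes the induction. The center of $Y_{j+1}$ is displaced by $-\sigma\delta_j$ from that of $Y_j$. In case (i) we have $\delta_j=\tau_{j+1}$, so the two possible intervals $Y_{j+1}$ are disjoint.

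*The limit.* The intervals $Y_j$ are nested, and so are the $I_j$. The functions $h_j$ converge uniformly to a continuous nondecreasing function $h$. Its maximum is $v_0+1$, so $\psi_2$ does not depend on the signs. Passing to the limit in $\varphi_{h_j}(v_j)=0$ shows that $v(z_\gamma)=\lim v_j$, which belongs to every $I_j$.

The function $h$ is smooth away from the point $\bigcap_jY_j$. On layer $j$, its derivative of order $s\ge1$ is bounded by $C_s\ell_j\mu_j^{-s}$. This tends to zero, because $\ell_{j+1}/\ell_j\to0$ while $\mu_{j+1}/\mu_j$ is bounded away from zero. Hence $h\in C^\infty([0,1])$.

The first $j$ signs determine $Y_j$, $I_j$, the values of $h$ outside $Y_j$, and the integrals of $h$ and $h^2$ over $Y_j$. If $v(z)\notin I_j$, then $h-v(z)$ has a fixed, known sign on $Y_j$. In that case the first $j$ signs determine the restricted answer at $z$. If also $x\notin Y_j$, they determine the full answer at $(z,x)$.

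*The information gained by a method.* Choose the signs independently and uniformly, and expose them one at a time as follows. After the $k$-th query is made, expose new signs until the current index $j$ satisfies

$$
|v(z_k)-v_j|\ge2\ell_j .
\tag{5.2}
$$

The two candidates for $v_j$ are $4\ell_j$ apart, so each new sign achieves (5.2) with conditional probability at least $\frac12$. In case (i), continue with new signs until $x_k\notin Y_j$. Each of them succeeds with conditional probability at least $\frac12$, because the two candidates for $Y_j$ are disjoint.

The answer is now determined by the exposed signs. So the next query depends only on these signs and on the random input of the method, and the procedure can be repeated.

Let $j_k$ be the number of signs exposed after $k$ queries. At most $2k$ successes are required, so Hoeffding's inequality gives $\mathbb P(j_k>8k)\le e^{-k}$. Almost surely, therefore, $j_k\le8k$ for all large $k$. From (5.2) and $v(z_\gamma)\in I_j$ we then obtain

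$$
\sqrt2\,|z_k-z_\gamma|\ge|v(z_k)-v(z_\gamma)|\ge\ell_{j_k}\ge\ell_{8k}.
$$

By Fubini's theorem, there is a fixed sequence of signs for which this holds for all large $k$, almost surely with respect to the random input.

Finally, $\ell_j=\epsilon^j\prod_{i<j}\mu_i$. For $j\ge2$ this is at least $\exp(-Cj^2)$ in case (i), and at least $\exp(-Cj\log j)$ in case (ii). □

Theorem 5.1 concerns the dependence on $k$. It does not decide whether the factor $1/d$ in (4.3) or the first term in (1.1) can be improved.
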